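\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large A short proof of the equivalence of two norms on exponential type
Orlicz spaces of centered random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zajkowski showed that, for $p\ge 1$, the Luxemburg norm generated by
$\exp(|x|^p)-1$ is equivalent on centered random variables to a norm
$\tau_{\varphi_p}$ defined through the moment generating function. We give a
short, self-contained proof. Both directions rest on the fact that a weighted
geometric mean lies between the minimum and the weighted arithmetic mean. For
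every $p\ge1$ and every centered $X$ we obtain
$\frac15\|X\|_{\psi_p}\le\tau_{\varphi_p}(X)\le2\|X\|_{\psi_p}$.
\end{abstract}

\section{Introduction}

The Orlicz spaces $L_{\psi_p}$, where $\psi_p(x)=\exp(|x|^p)-1$ and
$1\le p<\infty$, are the usual scale for measuring exponential decay of tails.
A real random variable $X$ lies in $L_{\psi_p}$ when its Luxemburg norm
$$
\|X\|_{\psi_p}=\inf\big\{K>0:\ \E\exp(|X/K|^p)\le2\big\}
$$
is finite. The cases $p=1$ and $p=2$ give the sub-exponential and the
sub-gaussian variables. We write $L^0_{\psi_p}$ for the subspace of variables
with mean zero.

For concentration inequalities it is more convenient to control the moment
generating function. When $p=2$ one uses the condition
$\E\exp(tX)\le\exp(K^2t^2/2)$, $t\in\mathbb{R}$, of Kahane \cite{Kahane}. The
least such $K$ is a norm on $L^0_{\psi_2}$ equivalent to $\|\cdot\|_{\psi_2}$;
see Vershynin \cite[Prop.~2.5.2]{Ver}, and Leskel\"a and Zhukov \cite{LZ} for
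the best constants. Majorants other than $t^2/2$, and their relation to
exponential Orlicz spaces, were studied by Kozachenko and Ostrovsky \cite{KO};
see also Buldygin and Kozachenko \cite[Th.~2.4.2 and 2.4.3]{BulKoz}.

Zajkowski \cite{Zaj} used a majorant $\varphi_q$, $1/p+1/q=1$, which equals
$t^2/2$ on $[-1,1]$ and differs from $|t|^q/q$ by a constant outside this
interval (it is infinite there if $p=1$; see Definition \ref{phi}). He put
$$
\tau_{\varphi_p}(X)=\inf\big\{K>0:\ \E\exp(tX)\le\exp\varphi_q(Kt)
\ \text{ for all } t\in\mathbb{R}\big\}
$$
and proved that $\tau_{\varphi_p}$ and $\|\cdot\|_{\psi_p}$ are equivalent on
$L^0_{\psi_p}$ for every $p\ge1$ \cite[Th.~2.7]{Zaj}. His proof passes through
the equivalence of Orlicz, tail and moment conditions, the computation of the
convex conjugate of $\varphi_p$, and a comparison of $\varphi_p$ with $|x|^p$
which is different for $p<2$ and $p\ge2$. Related statements were given by
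Sambale \cite[Prop.~5.1]{Sam} for $1\le p\le2$, and by Shen and Lv
\cite[Lem.~1]{SL}, who bound the moment generating function separately for
$1<p\le2$ and $p\ge2$.

In Theorem \ref{main} we reprove Zajkowski's theorem without any of these
intermediate steps. We parametrize the moment generating function by
$t=u^{1/q}$. In the variable $u\ge1$ the majorant is affine, and the two halves
of the theorem come from the two halves of
\begin{equation}
\label{means}
\min\{u,v\}\ \le\ u^{1/q}v^{1/p}\ \le\ \frac uq+\frac vp
\qquad(u>0,\ v\ge0),
\end{equation}
taken at $v=|X|^p$. The quadratic bound near $t=0$ needs no moment estimates,
because it follows from the single value $u=1$. The same computation serves
for all $p\ge1$. It gives absolute constants, and it also recovers or improves
the constants of \cite{Zaj} (Remark \ref{constants}).

The tools are classical, and the contribution of this note is the way they are
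combined. Young's inequality is the standard device for large $t$; it is used
in \cite{Zaj,Sam}, and a bound of the same kind is attributed in \cite{SL} to
Talagrand \cite{Tal}. Passing directly from an exponential moment of $|X|$ to
the moment generating function of a centered $X$, by means of $e^x-1-x$, is the
approach of Pinelis \cite{Pin} for $p=1$. Part 2 of Lemma \ref{key} is an
integrated Chernoff bound with the parameter fixed in advance. For $p=2$ it
should be compared with Pisier \cite[Lem.~3.2]{Pis} and with the well-known
Gaussian averaging argument reproduced in \cite[Sec.~3]{LZ}.

\section{Equivalence of the norms on $L^0_{\psi_p}$-spaces}

Throughout, $1\le p<\infty$ and $1/p+1/q=1$. For $p=1$ we read $q=\infty$,
$1/q=0$ and $u^{1/q}=1$, so that (\ref{means}) remains true. We begin with a
description of $L_{\psi_p}$ in which no centering is needed.

\begin{lem}
\label{key}
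Let $X$ be a random variable and put $M(u)=\E\exp(u^{1/q}|X|)$ for $u>0$.
\begin{enumerate}
\item If $\E\exp(|X|^p)\le2$, then $M(u)\le\exp\big(1+\frac{u-1}{q}\big)$ for
all $u>0$.
\item If $A>0$ and $M(u)\le Ae^{u/q}$ for all $u>0$, then
$\E\exp(|X|^p/\lambda)\le2$, where $\lambda=(A+1)p$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The right half of (\ref{means}) and Jensen's inequality give
$$
M(u)\le e^{u/q}\,\E e^{|X|^p/p}\le e^{u/q}\,2^{1/p}\le e^{u/q+1/p}
=e^{1+(u-1)/q}.
$$

2. By the left half of (\ref{means}), $u^{1/q}|X|-u\ge0$ whenever
$0<u\le|X|^p$. Hence
$$
e^{|X|^p/\lambda}-1=\frac1\lambda\int_0^{|X|^p}e^{u/\lambda}\,du
\le\frac1\lambda\int_0^\infty e^{u/\lambda}\,e^{u^{1/q}|X|-u}\,du.
$$
Taking expectations and using Tonelli's theorem, we find
$$
\E e^{|X|^p/\lambda}-1\le\frac A\lambda\int_0^\infty e^{u/\lambda-u/p}\,du
=\frac{A}{\lambda/p-1}=1. \qedhere
$$
\end{proof}

Next we recall the majorants from \cite[Def.~2.3]{Zaj}.

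\begin{defn}
\label{phi}
For $1\le r\le\infty$ and $|t|\le1$ let $\varphi_r(t)=t^2/2$. For $|t|>1$ let
$$
\varphi_r(t)=\frac12+\frac{|t|^r-1}{r}\quad(r<\infty),\qquad
\varphi_\infty(t)=\infty.
$$
\end{defn}

Thus $\varphi_q(u^{1/q})$ equals $\frac12+\frac{u-1}{q}$ for $u\ge1$ and is at
most $\frac12$ for $0<u<1$. In particular,
\begin{equation}
\label{affine}
\varphi_q(u^{1/q})\le\frac12+\frac uq\qquad(u>0).
\end{equation}

\begin{thm}
\label{main}
For every $p\ge1$ and every random variable $X$ with $\E X=0$,
$$
(5p)^{-1/p}\,\|X\|_{\psi_p}\ \le\ \tau_{\varphi_p}(X)\ \le\ 2\,\|X\|_{\psi_p},
$$
where $\inf\emptyset=\infty$. In particular, the norms $\|\cdot\|_{\psi_p}$ and
$\tau_{\varphi_p}$ are equivalent on $L^0_{\psi_p}$. Since $p\le5^{p-1}$, the
constants $1/5$ and $2$ serve for all $p\ge1$.
\end{thm}

\begin{proof}
In each direction we replace $X$ by $X/K$, where $K$ is any number admissible
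in the infimum defining the norm on the larger side. It is therefore enough to
treat $K=1$.

Suppose that $\E\exp(|X|^p)\le2$. We must show that
$\E e^{tX/2}\le e^{\varphi_q(t)}$ for all $t$. Part 1 of Lemma \ref{key} gives
$\E e^{|X|}=M(1)\le e$. Comparing power series, we have
$e^{ax}\le1+ax+a^2(e^{|x|}-1)$ for $|a|\le1$ and $x\in\mathbb{R}$. As $\E X=0$,
it follows that for $|t|\le1$
$$
\E e^{tX/2}\le1+\frac{t^2}{4}(e-1)\le1+\frac{t^2}{2}\le e^{\varphi_q(t)}.
$$
For $|t|>1$ there is nothing to prove if $q=\infty$. Otherwise put $u=|t|^q>1$.
By the Cauchy--Schwarz inequality and part 1 of Lemma \ref{key},
$$
\E e^{tX/2}\le M(u)^{1/2}\le\exp\Big(\frac12+\frac{u-1}{2q}\Big)
\le e^{\varphi_q(t)}.
$$
This proves the upper bound.

Conversely, suppose that $\E e^{tX}\le e^{\varphi_q(t)}$ for all $t$. From
$e^{|y|}\le e^y+e^{-y}$ and (\ref{affine}) we get
$$
M(u)\le2\exp\varphi_q(u^{1/q})\le2\sqrt e\,e^{u/q}\le4e^{u/q}\qquad(u>0).
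$$
Part 2 of Lemma \ref{key} with $A=4$ gives $\|X\|_{\psi_p}\le(5p)^{1/p}$, which
is the lower bound.
\end{proof}

\begin{rem}
The proof does not use the norm properties of $\tau_{\varphi_p}$, and they are
quickly checked. Homogeneity holds because $\varphi_q$ is even, and
definiteness follows from the theorem. If $K$ and $L$ are admissible for $X$
and $Y$, then H\"older's inequality with $\theta=K/(K+L)$ gives
$$
\E e^{t(X+Y)}\le\big(\E e^{tX/\theta}\big)^{\theta}
\big(\E e^{tY/(1-\theta)}\big)^{1-\theta}\le\exp\varphi_q\big((K+L)t\big),
$$
which yields the triangle inequality.
\end{rem}

\begin{rem}
\label{constants}
The proof in \cite{Zaj} gives $\tau_{\varphi_p}(X)\le C_p\|X\|_{\psi_p}$ with
$C_p\ge2\sqrt2$, which Theorem \ref{main} improves. It also gives
$$
\|X\|_{\psi_p}\le\big(3\max\{p,2\}\big)^{1/p}\,\tau_{\varphi_p}(X).
$$
To recover this bound, note that the term $\frac12$ in (\ref{affine}) may be
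replaced by $\delta=\max\{0,\frac12-\frac1q\}$. This is clear for $u\ge1$. For
$0<u<1$ we have $u^{2/q}/2\le u/q$ if $q\le2$, while
$u^{2/q}/2\le\frac12+\frac{u-1}{q}$ by concavity if $q\ge2$. So part 2 of Lemma
\ref{key} applies with $A=2e^\delta$. For $p\ge2$ this gives $\lambda=3p$. For
$1\le p\le2$ it gives $\lambda=p+2pe^{1/p-1/2}$, which increases with $p$ and is
therefore at most $6$.
\end{rem}

We do not claim that the constants in Theorem \ref{main} are optimal. The
following example limits how far they can be improved.

\begin{exa}
Let $X=\pm1$ with equal probabilities, so that
$\|X\|_{\psi_p}=(\ln2)^{-1/p}$. We have
$$
\ln\E e^{tX}=\int_0^{|t|}\tanh s\,ds\le\int_0^{|t|}\min\{s,1\}\,ds
=\varphi_1(t)\le\varphi_q(t),
$$
whence $\tau_{\varphi_p}(X)\le1$. Comparing the terms of order $t^2$ at zero
shows that $\tau_{\varphi_p}(X)\ge1$. Thus
$\tau_{\varphi_p}(X)=(\ln2)^{1/p}\|X\|_{\psi_p}$. Both $(\ln2)^{1/p}$ and
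$(5p)^{-1/p}$ tend to $1$ as $p\to\infty$. Hence the lower constant in Theorem
\ref{main} is asymptotically exact, and the upper constant $2$ cannot be
replaced, for all $p$ at once, by a number smaller than $1$.
\end{exa}

\end{document}
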